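# The Limits of Sparsified Gradient Methods on Non-Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-parallel SGD can save communication by enlarging its batches, by quantizing its gradients, or by sending only their largest entries and accumulating the rest. The last method, TopK SGD, is known to converge on smooth non-convex objectives. Existing lower bounds do not say how much a better rule could gain, since they force the algorithm to use a random compressor.

We answer this question for all rules at once. Suppose that $P$ nodes each draw one gradient of variance $\sigma^2$ and broadcast $B$ bits per step. In high dimension $n$, the optimal number of steps to reach gradient norm $\varepsilon$ on an $L$-smooth objective with initial gap $\Delta$ is
$$\Theta\left(\frac{L\Delta}{\varepsilon^2}\left(1+\frac{n}{PB}+\frac{\sigma}{\varepsilon}\sqrt{\frac{n}{PB}}+\frac{\sigma^2}{P\varepsilon^2}\right)\right).$$
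The lower bound allows arbitrary selection, coding, error accumulation and randomness. It implies that, among methods that keep the step count of SGD, none communicates less in the worst case than large-batch SGD with a constant number of bits per entry.

## 1 Introduction

To minimize $f:\mathbb R^n\to\mathbb R$ on $P$ nodes, data-parallel SGD keeps a common *view* $v_t$ of the model. Each node samples a gradient at $v_t$, and the nodes exchange these vectors to form $v_{t+1}$. For large $n$, the exchange can dominate the running time.

Alistarh et al. [1] describe three families of remedies: lossless methods such as large batches, quantization, and sparsification. They analyze TopK SGD, in which a node adds its gradient to an error vector and broadcasts the $K$ largest entries of the sum. For smooth non-convex objectives they prove convergence when $K>n/2$, under an assumption relating the local selections to the global one. Later analyses cover every $K$ [2, 3].

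These are guarantees for one algorithm. We ask what any algorithm with the same communication budget can achieve.

**Contribution.** We prove three results.

- Every randomized method must change $\Omega(nL\Delta/\varepsilon^2)$ coordinates of its view, even with exact gradients and exact arithmetic (Theorem 1). Dense gradient descent already achieves this.
- With noisy gradients and $B$-bit messages, the optimal step count is the one displayed above (Theorem 2). In particular, a term of order $\varepsilon^{-3}$, like those in analyses of error accumulation, is unavoidable. We also determine the optimum when nodes may query private points, as in local SGD.
- A method that keeps the step count of SGD can compress by a factor $n/B$ of at most $O(\sigma^2/(P\varepsilon^2))$ (Corollary 1).

All three follow from one construction. It forces the nodes to solve about $L\Delta/\varepsilon^2$ Gaussian mean estimation problems in sequence, each in the same $n/2$ coordinates.

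**Related Work.** Without communication constraints, the optimal rates are due to Carmon et al. [4] and Arjevani et al. [5].

**Lower Bounds with Compression.** Huang et al. [6] treat *zero-respecting* algorithms, which may only touch coordinates already seen in a gradient, and let an adversary choose the compressor. Islamov et al. [7] do the same for non-smooth convex objectives.

The closest results are those of Tyurin et al. [8] and Tyurin [9]. The expression in our abstract appears there, with coordinates in place of bits, as the complexity of minibatched random sparsification. Reference [9] proves a corresponding lower bound for identical nodes, up to logarithms, for zero-respecting algorithms that use random sparsifiers. It also accounts for a server's outgoing messages.

These lower bounds work because a random sparsifier rarely picks the few coordinates that carry new information. A data-dependent rule such as TopK may send those coordinates at once. We remove both restrictions and lose no logarithms.

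**Analytic Techniques.** Hiding a chain by a random rotation and a soft projection is taken from [4]. Our smooth selector for the current link resembles a device in [5]. Lower bounds for a single distributed estimation problem are well known [10, 11]. Lemma 3 adapts the Fisher information argument of Barnes, Han and Özgür [12], and converts it to mutual information in the manner of [13]. Our upper bound combines the scheme of [8] with QSGD rounding [14]. The new ingredient is the objective, together with its exact reduction to estimation.

## 2 Preliminaries

**Background and Assumptions.** Norms are Euclidean, and $c,C$ denote positive absolute constants. An *instance* consists of:

- a function $f$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$;
- an oracle that returns independent samples $\tilde G(v)$ with mean $\nabla f(v)$ and $\mathbf E\|\tilde G(v)-\nabla f(v)\|^2\le\sigma^2$.

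All nodes use the same oracle. The success region is $\{v:\|\nabla f(v)\|\le\varepsilon\}$. Throughout, we assume for a large enough $C$ that
$$\frac{L\Delta}{\varepsilon^2}\ge C,\qquad n\ge C\,\frac{L\Delta}{\varepsilon^2}\log\big(nP(1+\sigma/\varepsilon)\big).\tag{1}$$

**Definition 1.** In each step of a *$B$-bit method*, every node queries one point and then broadcasts $B$ bits. Its choices are arbitrary functions of its own samples, the earlier broadcasts, and a common random seed. The method has a *consistent view* if all nodes query the same point $v_t$, which depends only on the broadcasts and the seed.

A method *succeeds by step $T$* if some point queried by then lies in the success region. Let $T_{\rm local}$ be the least $T$ for which some $B$-bit method succeeds with probability at least $1/2$ on every instance. Define $T_{\rm view}$ likewise for methods with a consistent view.

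TopK SGD with $w$-bit values has a consistent view and $B=O(K(w+\log(en/K)))$. The same holds for its variants with momentum or clipping.

We use two standard facts about a uniformly random unit vector $\theta\in\mathbb R^d$.

**Statement 1** ([15]). *For a fixed unit vector $y$ and $a\ge0$, $\Pr[\langle\theta,y\rangle\ge a]\le e^{-da^2/2}$.*

**Statement 2** (log-Sobolev inequality [16]). *For smooth $g>0$,*
$$\mathbf E[g\log g]-\mathbf E[g]\log\mathbf E[g]\le\frac1{2(d-1)}\,\mathbf E\big[\|\nabla g\|^2/g\big].$$

## 3 The Hard Objective

**Description.** Write $v=(x,z)$, with $x\in\mathbb R^d$ and $d=\lfloor n/2\rfloor$. Draw independent uniform unit vectors $u_1,\dots,u_k\in\mathbb R^d$. Independently, draw a uniformly random orthonormal family $w_1,\dots,w_k\in\mathbb R^{n-d}$, where $k\le n/4$.

The block $z$ acts as a counter. At position $i$, the gradient pulls $x$ towards $u_i$. The direction $w_i$ that advances the counter appears only once $x$ is close to $u_i$.

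Fix the following smooth functions.

- A non-increasing $\chi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $q(y)=\chi(y-2)$ and $b(x)=\chi(4\|x\|-1)$.
- A non-decreasing $\psi$, zero on $(-\infty,1]$ and constant on $[6,\infty)$, with $\psi'\ge3$ on $[2,5]$.
- A radial map $\kappa(x)=r(\|x\|)\,x/\|x\|$, where $r(a)=a$ on $[0,2]$, $0\le r'\le1$, and $r$ is constant on $[3,\infty)$. In every dimension, $\kappa$ is $1$-Lipschitz, has norm at most $3$, and has second derivative bounded by an absolute constant.

For constants $A,C_2$ chosen in Appendix A, set
$$R=C_2\sqrt k,\qquad y_i=R\langle w_i,\kappa(z/R)\rangle,\qquad D_i=\sum_{l\le i}q(y_l).$$
Let $N(v)=\frac12\|v\|^2$ for $\|v\|\le2R$, and $N(v)=2R\|v\|-2R^2$ otherwise. Define
$$Q(x,y)=\sum_{i=1}^k q(y_i)\,\chi(D_{i-1})\Big[\langle u_i,\kappa(x)\rangle+b(x-u_i)\,\psi(y_i+3)\Big],$$
$$F(v)=N(v)-A\sum_{i=1}^k\psi(y_i)-Q(x,y).$$

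Let $F_i$ be obtained from $F$ by replacing $y_i,\dots,y_k$ and $b(x-u_i)$ with zero. It depends only on $u_1,\dots,u_i$ and $w_1,\dots,w_{i-1}$.

**Lemma 1.** *There is an absolute constant $\ell$ such that:*

1. *$F$ is $\ell$-smooth, $F(0)-\inf F\le\ell k$, and $\|\nabla F\|\le3R$.*
2. *If $y_k<1$, then $\|\nabla F(v)\|\ge1/4$.*
3. *If $y_l<1$ for all $l\ge i$ and $\|x-u_i\|>1/2$, then $F=F_i$ near $v$.*
4. *$\nabla F_i(v)=h(v)+J(v)u_i$, where $h$ and $J$ do not depend on $u_i$, and $\|J(v)\|_{\rm op}\le\ell$.*

Our instance is $f(v)=(L\lambda^2/\ell)F(v/\lambda)$, with
$$\lambda=8\ell\varepsilon/L,\qquad k=\lfloor L\Delta/(64\ell^2\varepsilon^2)\rfloor.$$
The oracle adds independent $\mathcal N(0,\sigma^2I/n)$ noise. By Lemma 1, $f$ is $L$-smooth and has gap at most $\Delta$. Since $\nabla f(\lambda v)=8\varepsilon\nabla F(v)$, success requires $\|\nabla F\|<1/4$. From now on we work in the scale of $F$.

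**Analysis Preliminaries.** We compare the true run of a method with an auxiliary *staged run*, which uses the same seed and noise. It keeps an index $i$, initially $1$. After the nodes choose their queries in a step, it proceeds as follows.

1. While $i\le k$ and some query has $\|x-u_i\|\le1/2$, increase $i$.
2. If $i=k+1$, halt. Otherwise answer all queries using $F_i$.

*Stage $i$* is the period during which the index equals $i$. Its *length* is the number of steps answered using $F_i$. When stage $i$ begins, $u_i$ is independent of the history, the pending queries, and all the $w_l$.

**Lemma 2.** *The probability that the true run succeeds by step $T$ is at most*
$$\Pr[\text{the staged run halts by step }T]+kP(T+1)\,e^{-n/(72R^2)}.$$

Complete proofs of all results are in the appendix.

## 4 Analysis for Sparse Updates

We first allow exact arithmetic. A single party sees exact function values and gradients, chooses the views freely, and pays one unit for each coordinate in which $v_{t+1}$ differs from $v_t$. In every stage it must rewrite a constant fraction of $x$, which gives the following bound.

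**Theorem 1.** *Assume (1) with $P=1$ and $\sigma=0$. For every randomized method there is an instance on which, with probability at least $5/8$, no view reached within $c\,nL\Delta/\varepsilon^2$ coordinate changes lies in the success region.*

A method that adds $P$ vectors with $K$ non-zero entries to its view in each step therefore needs $\Omega\big(\frac n{PK}\frac{L\Delta}{\varepsilon^2}\big)$ steps. On one node with exact gradients, TopK SGD attains this bound [3], so no selection rule improves its factor $n/K$.

## 5 Analysis for Noisy Gradients on $P$ Nodes

**Technical Preliminaries.** By Lemma 1(4), a stage reduces to the following *estimation game*. A uniform unit vector $\theta\in\mathbb R^d$ is hidden. In each of $m$ steps, every node receives an independent sample from $\mathcal N(\theta,\eta^2I)$ and broadcasts $B$ bits, following a deterministic protocol.

Let $X_p$ be the samples of node $p$, let $\Pi$ be the transcript, and put $s_0^2=d\eta^2$.

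**Lemma 3.** *The mutual information satisfies*
$$I(\theta;\Pi)\le\min\left\{PBm,\ \frac{2PBm^2}{s_0^2},\ \frac{dPm}{s_0^2}\right\}.$$

The middle bound is quadratic in $m$ because a longer stage provides both more bits and more accurate local estimates. It is the source of the $\varepsilon^{-3}$ term.

**Lemma 4.** *Suppose that $d\ge C$, $P(m+1)\le e^{d/100}$ and $I(\theta;\Pi)\le d/400$. In each of the following cases, the probability that some guess is within $1/2$ of $\theta$ is at most $1/8$.*

*(a) There are $m+1$ guesses, determined by $\Pi$.*

*(b) Each node $p$ makes $m+1$ guesses, determined by $(\Pi,X_p)$, and $m\le s_0^2/100$.*

Set
$$\rho=\frac n{PB},\qquad s=\frac\sigma\varepsilon,\qquad m_*=1+\rho+s\sqrt\rho+\frac{s^2}P.$$
With a consistent view, the two lemmas show that a stage typically lasts $\Omega(m_*)$ steps. The following method makes one descent step in $O(m_*)$ steps.

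> **Algorithm 1.** Let $m=\lceil C_0m_*\rceil$ for a large constant $C_0$, and $K'=\min\{n,\lfloor mB/8\rfloor\}$. Start at $v=0$ and repeat:
>
> 1. For $m$ steps, node $p$ samples gradients at $v$. Let $g^p$ be their average.
> 2. It restricts $g^p$ to a fresh uniform set $S_p$ of $K'$ coordinates, drawn from the seed independently for each node.
> 3. It finds the least $\nu=\varepsilon2^j$, over integers $j\ge-n$, with $\nu\ge\|g^p_{S_p}\|$. It rounds each retained entry without bias to an adjacent multiple of $\nu/\sqrt{K'}$, obtaining $\hat g^p$.
> 4. It broadcasts $\hat g^p$ during the next $m$ steps.
> 5. All nodes set $v\leftarrow v-\frac1{5L}\cdot\frac n{PK'}\sum_p\hat g^p$.

**The Optimal Rate.** We can now state the main result.

**Theorem 2.** *Assume (1) and $B\ge\log_2n$. Then*
$$T_{\rm view}=\Theta\Big(\frac{L\Delta}{\varepsilon^2}\,m_*\Big),\qquad T_{\rm local}=\Theta\Big(\frac{L\Delta}{\varepsilon^2}\min\{m_*,\,1+s^2\}\Big).$$
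*The lower bounds hold for every $B\ge1$, with additive isotropic Gaussian noise.*

Thus private queries help only when a single node, running SGD alone, is faster than the group.

When $\sigma^2\ge P\varepsilon^2$, uncompressed SGD needs on the order of $T_{\rm SGD}=L\Delta\sigma^2/(P\varepsilon^4)$ steps. We obtain the bandwidth needed to keep this rate.

**Corollary 1.** *Assume (1) and $\sigma^2\ge P\varepsilon^2$, and let $\Lambda\ge1$. If $T_{\rm view}\le\Lambda T_{\rm SGD}$, then*
$$B\ge\frac{c}{\Lambda^2}\cdot\frac{nP\varepsilon^2}{\sigma^2}.$$
*The same follows from $T_{\rm local}\le\Lambda T_{\rm SGD}$ when $P\ge C\Lambda$. Conversely, if $B\ge\max\{\log_2n,\ nP\varepsilon^2/\sigma^2\}$, then Algorithm 1 takes $O(T_{\rm SGD})$ steps and drops no coordinates.*

## 6 Discussion

**Comparison with Large Batches.** At the threshold of Corollary 1, Algorithm 1 is dense SGD with local batches of size $\Theta(\sigma^2/(P\varepsilon^2))$ and $O(1)$ bits per entry. Smoothness and bounded variance therefore cannot explain a larger saving from sparsification at an unchanged step count. An explanation must use further structure, such as the concentration of gradient mass measured in [1].

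**The Number of Nodes.** The affordable compression factor falls as $1/P$. This comes entirely from the term $s\sqrt\rho$; without it, the bound in Corollary 1 would be weaker by a factor $P$. For $P=1$, the term is dominated by the others. For $s^2=n/B\ge P$, it exceeds each of them by a factor of at least $\sqrt P$.

**Bounded Second Moment.** Our instances have $\|\nabla f\|^2=O(L\Delta)$ everywhere. They therefore satisfy the second-moment condition of [1], with $M^2=O(L\Delta)+\sigma^2/P$.

## 7 Conclusions

We determined the optimal non-convex rate of data-parallel methods with a fixed broadcast budget, with no restriction on how messages are formed. As in [4, 5], the dimension must be large; here it need only be nearly linear in $L\Delta/\varepsilon^2$. We have not treated convex objectives or smaller dimensions, and we do not claim that TopK SGD itself is optimal for $P>1$.

## A The Hard Objective

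**Proof of Lemma 1.**

*Part 1.* Fix $(x,y)$ and a unit direction, and let dots denote derivatives along it. Terms of $Q$ with $D_{i-1}\ge1$ vanish together with their first two derivatives. The remaining indices form an initial segment $\mathcal I$, and $\sum_{i\in\mathcal I}q(y_i)\le2$.

Since $q\ge0$, Taylor's theorem gives $(q')^2\le2\|q''\|_\infty\,q$. Writing $q_i=q(y_i)$ and using Cauchy–Schwarz,
$$\sum_{i\in\mathcal I}\big(q_i+|\dot q_i|+|\ddot q_i|\big)\le C.\tag{2}$$
In particular, $\dot D_{i-1}$ and $\ddot D_{i-1}$ are bounded for $i\in\mathcal I$. So the factor multiplying $q_i$ in $Q$ is bounded, as are its first two derivatives. By (2) and the product rule, $|Q|$, $\|\nabla Q\|$ and $\|\nabla^2Q\|_{\rm op}$ are at most an absolute constant $C_1$.

Set $A=C_1+4$ and $H(x,y)=A\sum_i\psi(y_i)+Q(x,y)$. Choose $C_2\ge1$ so that
$$|H|\le C_2k,\qquad\|\nabla H\|\le C_2\sqrt k=R,\qquad\|\nabla^2H\|_{\rm op}\le C_2.$$
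The map $(x,z)\mapsto(x,y)$ is $1$-Lipschitz, with second derivative at most $C/R$. As a function of $v$, therefore, $H$ has gradient at most $R$ and Hessian at most $C_2+C$. Finally, $N$ is non-negative and $1$-smooth, vanishes at $0$, and has gradient at most $2R$. Part 1 follows from $F=N-H$.

*Part 2.* If $\|v\|\ge2R$, then $\|\nabla F\|\ge2R-R\ge1$. Otherwise $y_l=\langle w_l,z\rangle$ near $v$, and
$$\langle\nabla_zF,w_l\rangle=y_l-A\psi'(y_l)-\partial_{y_l}Q.\tag{3}$$
If some $y_l\in[2,3]$, this is at most $3-3A+C_1\le-1$.

Assume that no $y_l$ lies in $[2,3]$, and let $i$ be the first index with $y_i<2$. It exists because $y_k<1$. Near $v$ we have $D_{i-1}=0$ and $q(y_i)=1$, so
$$Q=\langle u_i,\kappa(x)\rangle+b(x-u_i)\,\psi(y_i+3).$$
There are three cases.

- If $\|x\|\ge2$, the bump $b$ vanishes nearby, and $\|\nabla_xF\|\ge\|x\|-1\ge1$.
- If $\|x\|<2$ and $\|x-u_i\|\ge1/4$, then $\nabla_xF=(x-u_i)-\psi(y_i+3)\nabla b(x-u_i)$. The vector $-\nabla b(x-u_i)$ is a non-negative multiple of $x-u_i$, so $\|\nabla_xF\|\ge1/4$.
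- If $\|x-u_i\|<1/4$, then $b=1$, and (3) with $l=i$ is at most $y_i-\psi'(y_i+3)$. This is at most $-1$, both for $y_i\le-1$ and for $y_i\in[-1,2)$.

*Part 3.* Near $v$ we have $b(x-u_i)=0$, and $\psi(y_l)=0$ and $q(y_l)=1$ for all $l\ge i$. The terms of $Q$ beyond the $i$-th vanish because $D_i\ge1$. So the replacements that define $F_i$ change nothing.

*Part 4.* The only term of $F_i$ that involves $u_i$ is $-\chi(D_{i-1})\langle u_i,\kappa(x)\rangle$. Its gradient is linear in $u_i$, and has norm at most $C\|u_i\|$ by (2). ∎

**Proof of Lemma 2.** Fix $l$, and stop the staged run when its index first exceeds $l$. This stopped run does not use $w_l,\dots,w_k$. Given it and $w_1,\dots,w_{l-1}$, the vector $w_l$ is uniform on the unit sphere of a subspace of dimension at least $n/4$.

Since $\|R\kappa(z/R)\|\le3R$, Statement 1 shows that each query of the stopped run has $y_l\ge1$ with probability at most $e^{-n/(72R^2)}$. Take a union bound over $l$ and the at most $P(T+1)$ queries.

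Outside this event, every query answered using $F_i$ has $y_l<1$ for all $l\ge i$, and also $\|x-u_i\|>1/2$. By Lemma 1(3) and induction on the step, the two runs agree until the staged run halts. By Lemma 1(2), none of these queries is in the success region. ∎

## B Analysis for Sparse Updates

**Proof of Theorem 1.** Stop the method before it exceeds $W=kd/200$ changes. Repeating a query to an exact oracle gives nothing, so we may assume that it takes at most $W$ steps.

Call stage $i$ *short* if it ends at a view that differs from its initial view in at most $j=\lfloor d/100\rfloor$ coordinates. Let $x^0$ be the first block of the initial view, which is independent of $u_i$. If the stage is short, then $u_i$ is within $1/2$ of one of the subspaces
$$V_S=\operatorname{span}\big(x^0,\ e_a:a\in S\big),\qquad S\subseteq[d],\quad |S|=j.$$
Its projection on that subspace then has norm at least $\sqrt3/2$.

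The unit sphere of $V_S$ has a $1/3$-net of size at most $7^{j+1}$. Some net point has inner product at least $\frac23\cdot\frac{\sqrt3}2=1/\sqrt3$ with $u_i$. By Statement 1,
$$\Pr[\text{stage } i\text{ is short}]\le(100e)^{d/100}\,7^{d/100+1}e^{-d/6}\le7e^{-d/12}\le\tfrac18.$$

If the staged run halts within $W$ changes, at least $k/2$ stages are short. By Markov's inequality, this has probability at most $1/4$. By (1), the error term in Lemma 2 is at most $1/8$.

The success probability, averaged over the random objective, is thus at most $3/8$. The same bound holds for some fixed objective. ∎

## C Analysis for Noisy Gradients

**Proof of Lemma 3.** There are at most $2^{PBm}$ transcripts, which gives the first bound. For the others, assume $m\ge1$ and $\eta>0$, and let $\mu_\theta$ be the law of $X_p$.

For a transcript $\pi$, let $A_p(\pi)$ be the set of sample sequences on which node $p$ sends its messages in $\pi$, when shown the earlier messages of $\pi$. Then $\Pi=\pi$ exactly when $X_p\in A_p(\pi)$ for every $p$. Hence
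$$g_\pi(\theta):=\Pr[\Pi=\pi\mid\theta]=\prod_p\mu_\theta(A_p(\pi)),\tag{4}$$
and the $X_p$ are independent given $(\theta,\Pi)$. We discard transcripts of probability zero; which these are does not depend on $\theta$.

Let $Z_p$ be the sum of node $p$'s noise vectors, divided by $\eta\sqrt m$. It is a standard Gaussian vector. Put $M_p=\mathbf E[Z_p\mid\theta,\Pi]$. Differentiating the Gaussian densities in (4) gives
$$\nabla\log g_\Pi(\theta)=\frac{\sqrt m}\eta\sum_pM_p.$$
For $p\ne p'$, conditional independence gives $\mathbf E\langle M_p,M_{p'}\rangle=\mathbf E\langle Z_p,Z_{p'}\rangle=0$.

For every vector $a$, Jensen's inequality gives
$$e^{\langle a,M_p\rangle}\le\mathbf E\big[e^{\langle a,Z_p\rangle}\mid\theta,\Pi\big]\le\frac{e^{\|a\|^2/2}}{\mu_\theta(A_p(\Pi))}.$$
Taking $a=M_p$ yields $\|M_p\|^2\le2\log(1/\mu_\theta(A_p(\Pi)))$. By (4),
$$\sum_p\mathbf E\|M_p\|^2\le2\,\mathbf E\log\frac1{g_\Pi(\theta)}\le2PBm,$$
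since the last expectation is the entropy of $\Pi$ given $\theta$. The same sum is also at most $\sum_p\mathbf E\|Z_p\|^2=Pd$.

Apply Statement 2 to each $g_\pi$ and sum over $\pi$. The left sides add up to $I(\theta;\Pi)$. Since $2(d-1)\ge d$,
$$I(\theta;\Pi)\le\frac1d\,\mathbf E\|\nabla\log g_\Pi(\theta)\|^2\le\frac m{s_0^2}\min\{2PBm,\ Pd\}.\qquad∎$$

**Proof of Lemma 4.** A guess within $1/2$ of $\theta$ makes an angle of at most $30^\circ$ with it. By Statement 1, a guess independent of $\theta$ does so with probability at most $e^{-3d/8}$. This settles the case $m=0$.

Let $\bar g_\pi=\mathbf E_\theta\, g_\pi(\theta)$ and $\iota=\log(g_\Pi(\theta)/\bar g_\Pi)$. Then $\mathbf E\iota=I(\theta;\Pi)$, and $\Pr[\iota<-a]\le e^{-a}$ for $a\ge0$. Hence $\mathbf E\max\{\iota,0\}\le I(\theta;\Pi)+1$, and Markov's inequality gives
$$\Pr[\iota>d/20]\le1/16.$$

*(a)* The joint law of $(\theta,\Pi)$ has density $e^\iota$ with respect to the product of its marginals. So the probability of a good guess is at most
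$$\tfrac1{16}+(m+1)\,e^{d/20-3d/8}\le\tfrac18.$$

*(b)* For each $p$, define a reference law as follows. Draw $\Pi$ from its marginal, draw $X_p$ from $\mu_0$ conditioned on $A_p(\Pi)$, and draw $\theta$ independently. The true law of $(\theta,\Pi,X_p)$ has density $e^\iota U_pV_p$ with respect to it, where
$$U_p=\frac{d\mu_\theta}{d\mu_0}(X_p),\qquad V_p=\frac{\mu_0(A_p(\Pi))}{\mu_\theta(A_p(\Pi))}.$$

Under the true law, $\mathbf EU_p=e^{m/\eta^2}\le e^{d/100}$. Also $\mathbf EV_p=1$: by (4), this is the total probability of all transcripts when node $p$ samples from $\mu_0$.

By Markov's inequality, all the $U_p$ and $V_p$ are at most $e^{d/20}$, except with probability $2Pe^{-d/25}$. Changing measure separately for each $p$, the probability of a good guess is at most
$$\tfrac1{16}+2Pe^{-d/25}+P(m+1)\,e^{3d/20-3d/8}\le\tfrac18.\qquad∎$$

**Proof of Theorem 2.**

*Lower bounds.* Put $\eta=\sigma/(8\ell\varepsilon\sqrt n)$, so that $s_0=\Theta(s)$. In the scale of $F$, the oracle noise is $\mathcal N(0,\ell^2\eta^2I)$.

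Condition on everything that has happened when stage $i$ begins, including all private samples, and on the seed, $u_1,\dots,u_{i-1}$ and all the $w_l$. Then $\theta=u_i$ is still uniform. From a sample $Y\sim\mathcal N(\theta,\eta^2I)$, a node can answer its own query $v$ by
$$h(v)+J(v)Y+\eta\big(\ell^2I-J(v)J(v)^\top\big)^{1/2}Z',$$
where $Z'$ is a fresh standard Gaussian vector. By Lemma 1(4), this has exactly the law of an answer using $F_i$.

Fix the vectors $Z'$ as well. Running the method for $m$ steps with these answers is then a deterministic protocol for the estimation game. The stage has length at most $m$ only if a query made after $0,1,\dots,m$ of these steps has its first block within $1/2$ of $\theta$.

For a consistent view, take
$$m=\big\lfloor c\max\{\rho,\ s\sqrt\rho,\ s^2/P\}\big\rfloor.$$
Whichever entry attains the maximum, the corresponding bound of Lemma 3 gives $I(\theta;\Pi)\le d/400$ when $c$ is small. For private queries, replace $m$ by $\min\{m,\lfloor s_0^2/100\rfloor\}$. In both cases, (1) gives $P(m+1)\le e^{d/100}$. By Lemma 4, each stage has length at most $m$ with probability at most $1/8$.

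If the staged run halts by a step $T<k(m+1)/2$, then at least $k/2$ stages have length at most $m$. This has probability at most $1/4$. The error term of Lemma 2 is at most $1/8$ by (1), so on some fixed objective the method succeeds with probability at most $3/8$.

Finally, $m+1=\Omega(m_*)$ for a consistent view, and $m+1=\Omega(\min\{m_*,1+s^2\})$ for private queries.

*Upper bounds.* We first analyze Algorithm 1 as if every exponent $j$ could be transmitted. The vector $\hat g=\frac n{PK'}\sum_p\hat g^p$ is an unbiased estimate of $\nabla f(v)$. Rounding adds variance at most $\nu^2/4$ at a node, and $\nu\le\max\{2\|g^p_{S_p}\|,\varepsilon2^{-n}\}$. By independence across nodes,
$$\mathbf E\|\hat g\|^2\le\|\nabla f(v)\|^2+\frac{2n}{PK'}\Big(\|\nabla f(v)\|^2+\frac{\sigma^2}m\Big)+n^24^{-n}\varepsilon^2.$$
We have $n/(PK')\le1/P+16\rho/m$. For large $C_0$, the right side is therefore at most $5\|\nabla f(v)\|^2+\varepsilon^2/16$.

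By smoothness, one round decreases $f$ in expectation by at least
$$\frac1{10L}\Big(\|\nabla f(v)\|^2-\frac{\varepsilon^2}{80}\Big).$$
Over $N_0=\lceil50L\Delta/\varepsilon^2\rceil$ rounds, the average of $\mathbf E\|\nabla f(v)\|^2$ is at most $\varepsilon^2/4$. So some view is in the success region with probability at least $3/4$. The rounds take $2mN_0=O(m_*L\Delta/\varepsilon^2)$ steps.

It remains to count bits. In units of $\nu/\sqrt{K'}$, the entries of $\hat g^p$ are $K'$ integers whose absolute values sum to at most $2K'$. A unary code with separators and signs takes at most $4K'\le mB/2$ bits. An exponent $j\in[-n,n]$ fits in another $mB/2$ bits, since $B\ge\log_2n$ and $m\ge C_0$.

If $j>n$, let the node send zero instead. By Markov's inequality and (1), this ever happens with probability at most $PN_0(1+s^2)4^{-n}\le1/4$. The $B$-bit method thus succeeds with probability at least $1/2$.

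For $T_{\rm local}$, use the faster of Algorithm 1 and SGD on a single node. The latter takes $O((1+s^2)L\Delta/\varepsilon^2)$ steps, by the same descent argument with batches of size $O(1+s^2)$. ∎

**Proof of Corollary 1.** By Theorem 2, $T_{\rm view}\le\Lambda T_{\rm SGD}$ implies
$$s\sqrt\rho\le m_*\le C\Lambda s^2/P.$$
Substituting $\rho=n/(PB)$ gives $B\ge nP/(C\Lambda s)^2$.

For private queries, Theorem 2 gives $\min\{m_*,1+s^2\}\le C\Lambda s^2/P$. When $P>C\Lambda$, the right side is less than $s^2$. The minimum is then $m_*$, and the same conclusion follows.

Conversely, if $B\ge nP/s^2$, then $\rho\le s^2/P^2$. Since $s^2\ge P$, we get $m_*=\Theta(s^2/P)$. Moreover $mB\ge C_0n$, so $K'=n$. ∎
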